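# The effective dimension of causal models with hidden confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples are needed to learn the distribution of a causal Bayesian network whose hidden variables have arbitrary state spaces? For $n$ observed variables with $q$ values each, known bounds grow as $q$ raised to the size of a confounded component together with its parents. This can be $q^n$ even on a path. We determine the correct exponent of $q$ for every graph: it is the value of a maximum flow. For bow-free graphs of bounded degree and $q\ge n/\varepsilon^2$, we also determine the sample complexity for total variation error $\varepsilon$ up to logarithmic factors. A chain of confounded variables, for example, needs $\tilde\Theta(n^2q^3/\varepsilon^4)$ samples. For pairwise confounders we characterize, with no degree bound, the graphs that can be learned from polynomially many samples. The main tool replaces all hidden variables by one short random seed per observed variable.

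## I. Introduction

A central reason for using Bayesian networks is that a sparse graph makes a high-dimensional distribution learnable. If all $n$ variables are observed, take $q$ values, and have at most $d$ parents, then $nq^{d+1}/\varepsilon^2$ samples are necessary in the worst case and sufficient, up to logarithms [1, 2]. The size of a family thus replaces $n$ as the dimension of the problem.

Causal models usually contain hidden confounders [3]. When these have small known alphabets, one can still count parameters [2, 4]. In causal inference, however, nothing is normally assumed about them. They can be made finite without changing the observed distribution [5], but the number of states may be exponential in $n$. The model itself can have exponentially large dimension even on a sparse graph [6].

The standard approach is to factorize the distribution over its confounded components, or *districts* [7]. This underlies the finite-sample results of Acharya et al. [8] and Bhattacharyya et al. [9, 10]. These works assume districts of bounded size, and their exponent of $q$ involves the product of the district size and the in-degree. Improving the dependence on these parameters and on the alphabet is posed as an open problem in [10], for interventional distributions. To our knowledge, the correct dependence was unknown even in the basic case of the observational distribution. Here we determine it in that case.

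### A. Main assumptions and results

Let $V$ be a set of $n$ observed vertices carrying a directed acyclic graph, with parent sets $\mathrm{pa}(v)$. Hidden variables may be taken to be independent and parentless [11], and we identify each with its set of children. A *causal graph* is thus the directed graph together with a family $\mathcal H$ of nonempty subsets of $V$. The family contains all singletons, which represent private noise.

A *model* consists of independent variables $(U_a)_{a\in\mathcal H}$ on arbitrary probability spaces and measurable equations
$$X_v=g_v\big(X_{\mathrm{pa}(v)},(U_a)_{a\ni v}\big)\in[q],\qquad q\ge2 .$$
For $0<\varepsilon\le1/2$, let $T(\varepsilon)$ be the least number of independent samples of $X$ from which its law can be estimated within total variation distance $\varepsilon$, with probability $2/3$, for every model on the graph.

Two distinct vertices are *siblings* if they lie in a common $a\in\mathcal H$. The districts are the connected components of this relation. Let $N[v]$ consist of $v$ and its siblings, and put
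$$\mathrm{fam}(v)=N[v]\cup\mathrm{pa}(v),\qquad k_v=|N[v]|+|\mathrm{pa}(v)|,\qquad K=\max_v k_v .$$
The graph is *bow-free* if no parent of a vertex is also its sibling. Constants $c,C$ are absolute, while $c_K,C_K$ depend only on $K$. All lower bounds assume $\varepsilon\le10^{-5}$.

Our first result holds for every causal graph. With the graph and $\varepsilon$ fixed,
$$T(\varepsilon)=q^{\,r+o(1)}\qquad(q\to\infty), \tag{1}$$
where $r\le K$ is a flow number defined in Section IV. For bow-free graphs $r=K$, so a sibling costs exactly as much as a parent, however large the districts are.

The second result gives the dependence on $n$ and $\varepsilon$. Call a district $D$ *simple* if some $v\in D$ has $\mathrm{fam}(v)=D\cup\mathrm{pa}(D)$. Let $W$ be the union of the other districts, and define
$$\Phi=\sum_{D\text{ simple}}q^{|D\cup \mathrm{pa}(D)|},\qquad S=\sum_{v\in W}q^{k_v/2}.$$
For every bow-free graph and $q\ge n/\varepsilon^2$,
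$$c_K\Big(\frac{\Phi}{\varepsilon^2}+\frac{S^2}{\varepsilon^4}\Big)\le T(\varepsilon)\le C_K\log^{2K+1}\!\Big(\frac{nq}{\varepsilon}\Big)\Big(\frac{\Phi}{\varepsilon^2}+\frac{S^2}{\varepsilon^4}\Big). \tag{2}$$
The upper bound holds for all graphs and all $q$.

The third result concerns semi-Markovian graphs, in which hidden variables have at most two children. For fixed $\varepsilon$, a sequence of such graphs is learnable from $\mathrm{poly}(n)$ samples if and only if $q^K\le\mathrm{poly}(n)$.

These results concern samples only. Our estimators search exhaustively over a finite set.

### B. Structure of the paper

Section II reduces learning to the construction of nets. Section III introduces the seeds and bounds the error they cause. Sections IV and V derive the upper bounds in (1) and (2) from two choices of weights on the seeds, and Section VI gives the matching lower bounds. Section VII treats unbounded degrees. Section VIII compares the results with the district factorization, and Section IX concludes.

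## II. Districts and nets

For $x\in[q]^V$, let $I_v(x)$ be the indicator that $x_v=g_v(x_{\mathrm{pa}(v)},(U_a)_{a\ni v})$. The law of $X$ is $P(x)=\mathbb E\prod_vI_v(x)$.

Once $x_A$ is fixed, acyclicity leaves exactly one solution of the equations outside $A$. Hence, for every $A\subseteq V$ and every value of the hidden variables,
$$\sum_x\prod_{v\notin A}I_v(x)=q^{|A|}. \tag{3}$$
Different districts use disjoint hidden variables, which gives the factorization [7]
$$P(x)=\prod_D\kappa_D(x),\qquad \kappa_D(x)=\mathbb E\prod_{v\in D}I_v(x). \tag{4}$$
The kernel $\kappa_D$ depends only on $x_{D\cup\mathrm{pa}(D)}$.

We extend total variation distance to real functions as half the $\ell_1$ distance. An *$\varepsilon$-net* is a finite set $\mathcal N$ of real functions on $[q]^V$ such that every model distribution is within $\varepsilon$ of a member.

**Lemma 1.** *If $\mathcal N$ is an $\varepsilon$-net, then $T(7\varepsilon)\le C(1+\log|\mathcal N|)/\varepsilon^2$.*

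*Proof.* Replace each member by a model distribution within $\varepsilon$ of it, discarding the member if there is none. This gives a $2\varepsilon$-net $\mathcal F$ of distributions. From $C(1+\log|\mathcal F|)/\varepsilon^2$ samples of any $P$, Yatracos' minimum distance estimator has error at most $3\min_{P'\in\mathcal F}d_{TV}(P,P')+\varepsilon$ with probability $2/3$ [12]. ∎

## III. Replacing the hidden variables by seeds

We first split the variance that the hidden variables induce in the likelihood into nonnegative parts, indexed by sets of observed vertices. Kela et al. [13] decompose the covariance matrix of the observables into positive parts localized on the children of each hidden variable. We need such a localization for interactions of all orders, and use the Hoeffding decomposition [14] to obtain it.

Write $U_{\subseteq A}=(U_a)_{a\subseteq A}$, and define
$$h_A=\sum_{x:P(x)>0}\frac{\mathbb E\big[\Pr(X=x\mid U_{\subseteq A})^2\big]}{P(x)} .$$

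**Lemma 2.** *There are numbers $w_B\ge0$, with $w_\emptyset=1$, such that for every $A\subseteq V$,*
$$h_A=\sum_{B\subseteq A}w_B\le q^{|A|}.$$

*Proof.* Write $\mathbf 1[X=x]=\sum_{\mathcal B\subseteq\mathcal H}G_{x,\mathcal B}$ for the Hoeffding decomposition. Its terms are orthogonal, and conditioning on a set of hidden variables retains exactly the terms with $\mathcal B$ inside that set. Define
$$w_B=\sum_{\mathcal B:\ \bigcup\mathcal B=B}\ \sum_{x:P(x)>0}\frac{\mathbb E\,G_{x,\mathcal B}^2}{P(x)} .$$
This gives the equality, and $w_\emptyset=1$ because $G_{x,\emptyset}=P(x)$.

The indicators $I_v(x)$ with $v\notin A$ involve no variable in $U_{\subseteq A}$. Therefore
$$\Pr(X=x\mid U_{\subseteq A})\le J_A(x):=\mathbb E\prod_{v\notin A}I_v(x).$$
The left side has mean $P(x)$, so its second moment is at most $J_A(x)P(x)$. By (3), $h_A\le\sum_xJ_A(x)=q^{|A|}$. ∎

Approximating a mixture by a random sample of its components goes back to Maurey and Wyner [15, 16]. Sampling each hidden variable separately gives a wasteful exponent here. We instead index the samples by *observed* vertices, in the pattern of an exchangeable array [17].

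Let $Y$ be a union of districts, and put $G_x(u)=\Pr(X=x\mid U_{\subseteq Y}=u)$. For each hidden $a\subseteq Y$ and each $t\in\mathbb N^a$, draw an independent copy $U_a^t$ of $U_a$. We call this collection the *codebook*. A vector of *seeds* $s\in\mathbb N^Y$ selects the values
$$U(s)=(U_a^{s_a})_{a\subseteq Y},$$
where $s_a$ is the restriction of $s$ to $a$.

Let $\nu$ be a finitely supported signed measure on $\mathbb N^Y$ of total mass one, with marginals $\nu_A$. Define
$$\tilde P(x)=\sum_s\nu(s)\,G_x(U(s)),\qquad \mathcal E(\nu)=\sum_{\emptyset\ne A\subseteq Y}q^{|A|}\,\|\nu_A\|_{\ell_2}^2 .$$

**Proposition 1.** *For every model there is a codebook such that $\|\tilde P-P\|_1^2\le\mathcal E(\nu)$.*

*Proof.* Let $s,s'$ agree exactly on $A$. Then $U(s)$ and $U(s')$ share the variables with $a\subseteq A$, and use independent copies of the others. Thus
$$\sum_{x:P(x)>0}\frac{\mathbb E\,[G_x(U(s))G_x(U(s'))]}{P(x)}=h_A=\sum_{B\subseteq Y}w_B\,\mathbf 1[s_B=s'_B].$$
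Multiply by $\nu(s)\nu(s')$ and sum over $s,s'$. Since $\mathbb E\tilde P=P$ and $w_B\le q^{|B|}$,
$$\mathbb E\sum_{x:P(x)>0}\frac{(\tilde P(x)-P(x))^2}{P(x)}=\sum_{B\neq\emptyset}w_B\|\nu_B\|_{\ell_2}^2\le\mathcal E(\nu).$$
Where $P(x)=0$, also $\tilde P(x)=0$ almost surely. By Cauchy–Schwarz, $\mathbb E\|\tilde P-P\|_1^2\le\mathcal E(\nu)$. ∎

The error $\mathcal E(\nu)$ does not depend on the model. Moreover, once the codebook is fixed, the equation for each $v\in Y$ becomes a table indexed by $(s_{N[v]},x_{\mathrm{pa}(v)})$. It remains to choose $\nu$ so that few table entries are used.

## IV. Uniform seeds and the flow number

Form a directed acyclic network with two nodes $s_v,x_v$ for each $v\in V$. It has edges $s_w\to x_v$ for $w\in N[v]$, and $x_w\to x_v$ for $w\in\mathrm{pa}(v)$. Let $\mathrm{In}(v)$ be the set of the $k_v$ in-neighbors of $x_v$.

Define $r_v$ as the maximum number of node-disjoint directed paths from the seed nodes to $\mathrm{In}(v)$, allowing paths of length zero. The *flow number* is $r=\max_vr_v$. The nontrivial paths are the half-treks that Foygel, Draisma and Drton use to study identifiability of linear models [18].

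In a bow-free graph, take the trivial paths $s_w$ for $w\in N[v]$ and the paths $s_w\to x_w$ for $w\in\mathrm{pa}(v)$. These are disjoint, so $r_v=k_v$.

**Proposition 2.** *For every causal graph,*
$$T(\varepsilon)\le \frac{Cn\log q}{\varepsilon^2}\Big(\frac{Cnq}{\varepsilon^2}\Big)^{r}.$$

*Proof.* Take $Y=V$ and let $\nu$ be uniform on $[m]^V$, with $m=\lceil2nq/\varepsilon^2\rceil$. Then
$$\mathcal E(\nu)=(1+q/m)^n-1\le\varepsilon^2 .$$
Here $\tilde P$ is the law of the output $x(s)$ of the tables on uniform seeds. By Proposition 1, the laws of all such outputs form an $\varepsilon$-net.

By Menger's theorem, some set of $r_v$ nodes meets every path from the seeds to $\mathrm{In}(v)$. For fixed tables, the values on this set determine the values on $\mathrm{In}(v)$. Each node takes at most $m$ values, so at most $m^{r_v}$ entries of the table of $v$ are ever read.

Now specify the functions $s\mapsto x_v(s)$ in topological order. The earlier functions determine which entries are read, leaving at most $q^{m^{r_v}}$ choices for $v$. Hence $\log|\mathcal N|\le nm^r\log q$. Apply Lemma 1 and rescale $\varepsilon$. ∎

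## V. Sparse signed weights

Uniform seeds cost a factor $n/\varepsilon^2$ for every seed that a table reads. In this section we pay that factor only once per table. The construction adapts Smolyak's sparse grids [19], with one constraint for each neighborhood. We control its error by summing over connected clusters, as in truncated cluster expansions [20].

**Lemma 3.** *Let $(L_v)_{v\in Y}$ be nonnegative integers with $\sum_v2^{-L_v}\le1$, and let $L=\max(4,\max_vL_v)$. There is a finitely supported signed measure $\nu$ of mass one such that*
$$\mathcal E(\nu)\le2\sum_v2^{-L_v},$$
*and, for each $v$, the restriction $s_{N[v]}$ takes at most $(14K^2L^2q)^{|N[v]|}\,2^{L_v}$ values on the support of $\nu$.*

*Proof.* Put $m=11K^2Lq$, and let $\mu_j$ be uniform on $[2^jm]$. Set $d_0=\mu_0$ and $d_j=\mu_j-\mu_{j-1}$ for $j\ge1$. Define
$$\Lambda=\Big\{\ell\in\mathbb Z_{\ge0}^Y:\ \sum_{u\in N[v]}\ell_u\le L_v\text{ for all }v\in Y\Big\},\qquad \nu=\sum_{\ell\in\Lambda}\bigotimes_{u\in Y}d_{\ell_u}.$$
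The measures $d_j$ with $j\ge1$ have mass zero, so $\nu$ has mass one.

On the support of $\nu$, the vector $s_{N[v]}$ lies in a union of at most $(L+1)^{|N[v]|}$ boxes, each of size at most $m^{|N[v]|}2^{L_v}$. Since $11(L+1)\le14L$, this proves the second claim.

We next compute $\mathcal E(\nu)$. For $1\le i<j$, the vector $d_j$ is constant on the support of $d_i$. Hence $d_1,d_2,\dots$ are orthogonal. Also $\|d_j\|_{\ell_2}^2=2^{-j}/m$ for $j\ge 1$. Finally, $d_0=-\sum_{j\ge1}d_j$ in $\ell_2$, because $\mu_j\to0$.

Only levels $\ell$ supported in $A$ contribute to $\nu_A$. Expanding each factor $d_0$ gives
$$\nu_A=\sum_{j:\ \mathrm{supp}\,j=A}c(j)\bigotimes_{u\in A}d_{j_u},\qquad c(j)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\mathbf 1[\,j\mathbf 1_B\in\Lambda\,].$$
Writing $|j|=\sum_uj_u$, we obtain
$$\mathcal E(\nu)=\sum_{j\ne0}c(j)^2\,(q/m)^{|\mathrm{supp}\,j|}\,2^{-|j|}. \tag{5}$$

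Call two vertices *linked* if they lie in a common $N[v]$. This graph has degree at most $K^2$. Call $j$ *connected* if its support is connected in this graph. The coefficients have three properties.

1. The coefficient $c(j)$ factorizes over the components of $\mathrm{supp}\,j$, since each constraint of $\Lambda$ meets at most one component.
2. If $0\neq j\in\Lambda$, then $c(j)=0$, since $\Lambda$ is downward closed.
3. Always $|c(j)|\le2^{|\mathrm{supp}\,j|}$.

Every nonzero term of (5) is therefore a product over distinct connected vectors outside $\Lambda$. It follows that
$$\mathcal E(\nu)\le e^Z-1,\qquad Z=\sum_{j\notin\Lambda\text{ connected}}(4q/m)^{|\mathrm{supp}\,j|}\,2^{-|j|}.$$

If $j\notin\Lambda$, then for some $v$ its support meets $N[v]$ and $|j|>L_v$. In a graph of degree at most $\Delta$, a given vertex lies in at most $(e\Delta)^{t-1}$ connected sets of size $t$ [21]. So at most $(eK^2)^t$ such sets meet $N[v]$. Each is the support of $\binom{w-1}{t-1}$ vectors with $|j|=w$.

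Put $\delta=4eK^2q/m\le1/L$. Then
$$Z\le\sum_v\sum_{w>L_v}2^{-w}\sum_{t\ge1}\binom{w-1}{t-1}\delta^t=\sum_v\frac{\delta\,(1+\delta)^{L_v}}{1-\delta}\,2^{-L_v}\le\frac e3\sum_v2^{-L_v}.$$
Thus $Z\le1$ and $e^Z-1\le2Z$, which proves the first claim. ∎

**Proposition 3.** *The upper bound in (2) holds for every causal graph and every $q\ge2$.*

*Proof.* We first treat the simple districts. Let $\eta=\varepsilon/(nq^K)$. For each simple $D$, divide the cube of possible kernels $\kappa_D$ into cells of side at most $\eta$. Keep one realizable kernel from each cell that contains one.

Replacing $\kappa_D$ by its representative gives another model. By (3) and (4), it changes $P$ by at most $\eta q^{|D|}\le\varepsilon/n$ in $\ell_1$, since $|D|\le K$. All these replacements together cost at most $\varepsilon/2$ in total variation. The logarithm of the number of choices is at most $\Phi\log(2/\eta)$.

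If $W$ is nonempty, apply Lemma 3 with $Y=W$ and
$$L_v=\Big\lceil\log_2\frac{2S}{\varepsilon^2q^{k_v/2}}\Big\rceil .$$
Then $\mathcal E(\nu)\le\varepsilon^2$ and $L\le CK\log(nq/\varepsilon)$. Proposition 1 approximates the modified model within a further $\varepsilon/2$.

The approximation $\tilde P$ is determined by the chosen kernels and by the tables of the vertices in $W$, restricted to the support of $\nu$. The number of these entries is at most
$$\sum_{v\in W}(14K^2L^2)^K\,q^{k_v}\,2^{L_v}\le4(14K^2L^2)^K\,\frac{S^2}{\varepsilon^2}.$$
Each entry has $q$ possible values. We therefore have an $\varepsilon$-net with
$$\log|\mathcal N|\le\Phi\log\frac{2nq^K}{\varepsilon}+4(14K^2L^2)^K\,\frac{S^2\log q}{\varepsilon^2},$$
and Lemma 1 completes the proof. ∎

## VI. Realizing the bounds

We now construct models that are as hard to learn as the upper bounds allow. Throughout this section, $\varepsilon\le10^{-5}$ and $\tau=100\varepsilon$.

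### A. Families of perturbed densities

The following lemma is a form of the standard Fano method [22]. Densities and norms refer to the uniform probability measure on a finite set.

**Lemma 4.** *Let $\varphi_1,\dots,\varphi_M$ be orthonormal, with $M\ge32$. Suppose they are divided into $b$ equal blocks, and that $\sum_{j\in B}\varphi_j^2=M/b$ pointwise for each block $B$. If a class of distributions contains the densities*
$$p_\sigma=\prod_B\Big(1+\frac{\tau}{\sqrt M}\sum_{j\in B}\sigma_j\varphi_j\Big),\qquad\sigma\in\{\pm1\}^M,$$
*then learning it within $\varepsilon$ requires at least $M/(48\tau^2)$ samples.*

*Proof.* Write $p_\sigma=1+\tau F_\sigma+H_\sigma$, where $F_\sigma=M^{-1/2}\sum_j\sigma_j\varphi_j$. For uniformly random $\sigma$, at every point,
$$\mathbb E_\sigma F_\sigma^4\le3,\qquad \mathbb E_\sigma H_\sigma^2=(1+\tau^2/b)^b-1-\tau^2\le\tau^4 .$$
By Markov's inequality, at least half of all $\sigma$ satisfy both $\|F_\sigma\|_4^4\le12$ and $\|H_\sigma\|_2\le2\tau^2$. A Hamming ball of radius $M/4$ has measure at most $e^{-M/8}$. We can therefore greedily select at least $e^{M/8}/2$ such vectors at pairwise distance more than $M/4$.

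For two selected vectors, the difference $F=F_\sigma-F_{\sigma'}$ satisfies $\|F\|_2\ge1$ and $\|F\|_4^2\le4\sqrt{12}<14$. Hölder's inequality gives $\|F\|_1\ge\|F\|_2^3/\|F\|_4^2\ge1/14$. Consequently
$$d_{TV}(p_\sigma,p_{\sigma'})\ge\tfrac12\big(\tau/14-4\tau^2\big)\ge\tau/40>2\varepsilon .$$
A successful learner thus identifies the selected vector with probability $2/3$.

Each selected density has relative entropy at most $\|p_\sigma-1\|_2^2\le2\tau^2$ from the uniform one. With $T$ samples, Fano's inequality gives
$$2\tau^2T\ge\tfrac23\big(M/8-\log2\big)-\log2\ge M/24 .\qquad∎$$

We use as the alphabet a field $\mathbb F$ of characteristic two and size $Q$, where $q/2<Q\le q$. Write $[a]=\{a,a+1\}$ for $a\in\mathbb F$, and fix $\chi:\mathbb F\to\{\pm1\}$ with $\chi(a+1)=-\chi(a)$. Two siblings can *share* a random symbol by making it a component of a common hidden variable.

The simplest block is a *table block*. Suppose a vertex knows a uniform tuple $i\in\mathbb F^{k-1}$ and draws $a\in\mathbb F$ with probability
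$$\big(1+\gamma\,\sigma(i,[a])\,\chi(a)\big)/Q,\qquad0\le\gamma\le1 . \tag{6}$$
There are $m=Q^k/2$ possible values of $(i,[a])$. For each, let $\varphi_j$ equal $\sqrt m\,\chi(a)$ on that value and zero elsewhere. These functions are orthonormal, their squares sum to $m$, and $(i,a)$ has density $1+\gamma m^{-1/2}\sum_j\sigma_j\varphi_j$. This is the form required by Lemma 4 when $\gamma=\tau/\sqrt b$.

### B. The flow number is the correct exponent

We route independent symbols to a vertex along disjoint paths, while keeping all seeds visible to the learner. The determinant argument is familiar from linear network coding [23].

**Proposition 4.** *For every causal graph and $q\ge128n$, we have $T(\varepsilon)\ge c\,(q/2)^r/\varepsilon^2$.*

*Proof.* Choose $v$ with $r_v=r$ and a maximum system of paths. We may assume that it contains the trivial paths $s_w$ for all $w\in N[v]$. Indeed, a path starting at such a node can be truncated, and no other path passes through it. The remaining paths start at seeds outside $N[v]$ and end at parents of $v$. None contains $x_v$.

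Let the seeds take values in $\mathbb F$. For $\alpha\in\mathbb F$, define
$$x_w=\alpha s_w+(\text{the value of the predecessor of }x_w\text{ on its path}),$$
omitting the second term if $x_w$ lies on no path. In matrix form, $x=(I-B_1)^{-1}(\alpha I+B_0)s$, with $B_1$ nilpotent.

The polynomial $\det(\alpha I+B_0)$ is monic of degree $n$. Consider also the square submatrix whose rows are the endpoints of the nontrivial paths and whose columns are their starting seeds. Its entries are affine in $\alpha$, and it is the identity at $\alpha=0$. Since $Q>2n$, some $\alpha$ makes both determinants nonzero.

For this $\alpha$, the map $s\mapsto x$ is a bijection. Let $i$ consist of the seeds of the siblings of $v$ and the values at the endpoints of the nontrivial paths. These are $r-1$ linearly independent forms in $s$, and none involves $s_v$.

Make all seeds except $s_v$ independent and uniform. Let $v$ draw $s_v$ by (6), with $\gamma=\tau$. Each seed $s_w$ is needed by $w$ and by at most one sibling, namely $v$ or the first observed vertex on its path. So this is a model on the given graph.

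Observing $x$ is equivalent to observing $s$. Lemma 4 applies with one block of size $Q^r/2$. ∎

Propositions 2 and 4 together prove (1).

### C. The fourth power of the accuracy

In a district that is not simple, a sibling of $v$ can obtain a symbol that the learner sees but that is independent of the family of $v$. This lets the observed distribution encode many tables at once, each with a small amplitude.

**Proposition 5.** *The lower bound in (2) holds for every bow-free graph and $q\ge n/\varepsilon^2$.*

*Proof.* We first build one block for a vertex $v\in W$, and then combine blocks.

*Obtaining an independent symbol.* Choose a shortest sequence of consecutive siblings $v=w_0,w_1,\dots,w_p$ such that $\mathrm{fam}(w_p)\not\subseteq\mathrm{fam}(v)$. It exists because the district is not simple, and $p\ge1$. Choose $y\in\mathrm{fam}(w_p)\setminus\mathrm{fam}(v)$ and put $u=w_1$. By minimality, all the $w_j$ lie in $\mathrm{fam}(v)$, and $w_2,\dots,w_p$ lie outside $N[v]$.

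Call $\mathrm{fam}(v)\cup\{y\}$ the *scope* of the block. The vertices whose equations we now prescribe are called *active*. All other vertices output private uniform symbols.

- If $y$ is a sibling of $w_p$, it outputs a uniform symbol shared with $w_p$. Otherwise $y$ is a parent of $w_p$ and is not active. In both cases $w_p$ knows $z_{p+1}:=x_y$.
- For $j=p,\dots,2$, the vertex $w_j$ shares a fresh uniform symbol $z_j$ with $w_{j-1}$ and outputs $z_j+z_{j+1}$.
- Each sibling of $v$ other than $u$ outputs a uniform symbol shared with $v$.

The outputs of all vertices other than $u,v$ are independent and uniform. With $k=k_v=|\mathrm{fam}(v)|$, the vertices $v$ and $u$ know, respectively,
$$i=x_{\mathrm{fam}(v)\setminus\{u,v\}}\in\mathbb F^{k-2},\qquad z=z_2=x_y+\sum_{j=2}^px_{w_j}.$$

*Superposing tables.* The vertices $u$ and $v$ are also active. Fix a nonempty $R\subseteq\mathbb F$, and let them share a uniform pair $(\rho,t)\in R\times\mathbb F$. The vertex $u$ outputs $t+\rho z$. The vertex $v$ outputs $a$ with probability
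$$\big(1+\lambda\,\sigma(i,\rho,[t],[a])\,\chi(t)\chi(a)\big)/Q,\qquad0\le\lambda\le1 .$$
The resulting density on $\mathbb F^V$ is
$$1+\frac{\lambda}{|R|}\sum_{\rho\in R}\sigma\big(i,\rho,[x_u+\rho z],[x_v]\big)\,\chi(x_u+\rho z)\,\chi(x_v). \tag{7}$$

For each $\rho\in R$ and each value of $(i,[x_u+\rho z],[x_v])$, let $\varphi_j$ equal
$$\tfrac12Q^{k/2}\,\chi(x_u+\rho z)\,\chi(x_v)$$
on that value and zero elsewhere. There are $m=|R|Q^k/4$ such functions. They have unit norm, and their squares sum to $m$ pointwise.

They are also orthogonal. For equal $\rho$, the supports are disjoint. For $\rho\ne\rho'$, note that $z$ is independent of $x_{\mathrm{fam}(v)}$ under the uniform measure, because $y\notin\mathrm{fam}(v)$. Hence $i$, $x_v$, $x_u+\rho z$ and $x_u+\rho'z$ are independent and uniform. Since $\chi$ sums to zero on each pair, the inner product vanishes.

Thus (7) equals $1+\gamma m^{-1/2}\sum_j\sigma_j\varphi_j$, with $\gamma=\lambda/\sqrt{|R|}$.

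*Combining blocks.* Suppose $W\neq\emptyset$. Let $n_k$ be the number of vertices in $W$ with $k_v=k$, and choose $k$ such that $n_kq^{k/2}\ge S/K$.

The active vertices of the block at $v$ are within sibling distance $p+1\le K$ of $v$. So a given vertex is active in at most $K^K$ blocks, and each scope meets at most $(K+1)K^K$ active sets. Join two blocks if the scope of either meets the active set of the other. This graph has average degree at most $2(K+1)K^K$, so it has an independent set of $b\ge c_Kn_k$ blocks.

Install these blocks together. Given the inactive vertices they are independent, so the density is the product of the expressions (7). A function from the block at $v$ has mean zero in $x_v$, and functions from other blocks do not depend on $x_v$. Hence different blocks are orthogonal.

Take $|R|=\lfloor b/\tau^2\rfloor$. This is at least $b/(2\tau^2)$, and it is at most $Q$ because $q\ge n/\varepsilon^2$. Some $\lambda\le1$ then gives $\gamma=\tau/\sqrt b$. Lemma 4 applies with $M\ge b^2Q^k/(8\tau^2)$ and yields
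$$T(\varepsilon)\ge c\,b^2Q^k/\varepsilon^4\ge c_KS^2/\varepsilon^4 .$$

*Simple districts.* From each simple $D$, choose $v$ with $\mathrm{fam}(v)=D\cup\mathrm{pa}(D)$. Let its siblings output uniform symbols shared with $v$. Let $v$ use the table block (6), with $i=x_{\mathrm{fam}(v)\setminus\{v\}}$. The active set is $N[v]$ and the scope is $\mathrm{fam}(v)$.

Choose the family size $k$ that contributes most to $\Phi$. The same selection as above gives $b$ compatible blocks with $bQ^k\ge c_K\Phi$. Lemma 4 gives $T(\varepsilon)\ge c_K\Phi/\varepsilon^2$. The larger of our two lower bounds is at least half their sum. ∎

## VII. Pairwise confounders of unbounded degree

The factor $(14K^2L^2)^K$ in Proposition 3 is costly when $K$ grows with $n$. For pairwise confounders it can be avoided by the weak regularity argument of Frieze and Kannan [24], at the price of larger absolute exponents.

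**Proposition 6.** *If every $a\in\mathcal H$ has at most two elements, then $T(\varepsilon)\le Cn^8q^{3K+2}/\varepsilon^6$. For every causal graph with $q^K\ge2^{24}$, and $\varepsilon\le10^{-5}$, we have $T(\varepsilon)\ge cq^{K/4}/\varepsilon^2$.*

*Proof.* For the lower bound, choose $v$ with $k_v=K$, so that $|\mathrm{fam}(v)|\ge K/2$. Use one table block on $\mathrm{fam}(v)$, as at the end of the preceding proof. Since $Q\ge\sqrt q$, it has $M\ge q^{K/4}/2\ge32$ functions, and Lemma 4 applies.

For the upper bound, replace the law of one pair variable $U_a$ by the empirical law of $m=\lceil n^4q^2/\varepsilon^2\rceil$ independent draws. By Jensen's inequality and Lemma 2,
$$\mathbb E\sum_{x:P(x)>0}\frac{(\tilde P(x)-P(x))^2}{P(x)}\le\frac{h_a}m\le\frac{q^2}m .$$
Some choice of the draws therefore changes $P$ by at most $\varepsilon/n^2$ in $\ell_1$. Repeat this for each pair. At a total variation cost below $\varepsilon/2$, all pair variables are now uniform on $[m]$.

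After averaging over private noise, the equation at $v$ is described by at most $q^K$ functions
$$f:[m]^{N[v]\setminus\{v\}}\to[0,1],$$
one for each output and each configuration of the parents. Define $\|f\|_\square=\max_B|\mathbb E f\mathbf 1_B|$, where $B$ ranges over product sets. Put $\eta=\varepsilon/(2nq^K)$.

Start from $f'=0$. While $\|f-f'\|_\square>\eta$, add $\pm\eta\mathbf 1_B$ to $f'$ for a maximizing $B$, with the sign of $\mathbb E(f-f')\mathbf 1_B$. Each step lowers $\mathbb E(f-f')^2$ by at least $\eta^2$. The final $f'$ is therefore described by $(nm+1)/\eta^2$ bits.

Keep one equation for each tuple of descriptions that occurs. The functions of any equation are then within $2\eta$ of those of its representative in $\|\cdot\|_\square$.

Replace the equations by their representatives one at a time. When replacing the equation at $v$, condition on all hidden variables not containing $v$. The product of $I_u(x)$ over the siblings $u$ is then the indicator of a product set. So the conditional probability of $x$ changes by at most
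$$2\eta\prod_{w\notin N[v]}I_w(x).$$
By (3), the change in total variation is at most $\eta q^K=\varepsilon/(2n)$.

We obtain an $\varepsilon$-net with
$$\log|\mathcal N|\le nq^K(nm+1)/\eta^2\le Cn^8q^{3K+2}/\varepsilon^4,$$
and Lemma 1 completes the proof. ∎

## VIII. Comparison with the district factorization

Learning the kernels in (4) as unrestricted tables gives the exponent $\max_D|D\cup\mathrm{pa}(D)|$. The following table compares it with the true exponent. Bidirected edges denote siblings.

| Graph | District exponent | True exponent $r$ |
|---|---|---|
| Chain $1\leftrightarrow2\leftrightarrow\dots\leftrightarrow n$, $n\ge3$ | $n$ | $3$ |
| Square grid of siblings, side at least $3$ | $n$ | $5$ |
| One confounder with $p$ children, each having $d$ private observed parents | $p(d+1)$ | $p+d$ |
| $z\to u\to v\leftarrow t$ with $u\leftrightarrow v$ | $4$ | $4$ |

The third row shows an improvement even for bounded districts. In general, $r$ is at most the largest district size plus the largest in-degree. In the last row every family has at most three members, so family sizes alone do not determine the exponent when bows are present.

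For $n\ge4$ the chain is a single district that is not simple. Propositions 3 and 5 give the following.

**Corollary 1.** *For the chain with $n\ge4$, $\varepsilon\le10^{-5}$ and $q\ge n/\varepsilon^2$,*
$$c\,\frac{n^2q^3}{\varepsilon^4}\le T(\varepsilon)\le C\,\frac{n^2q^3\log^7q}{\varepsilon^4}.$$

Some restriction on $q$ is necessary for the lower bound. For $n=4$, the empirical distribution needs only $O(q^4/\varepsilon^2)$ samples, which is smaller when $q\ll\varepsilon^{-2}$.

The conditional independences of the chain cannot by themselves give this upper bound. Consider the densities
$$1+\tau\,\sigma([x_1],\dots,[x_n])\prod_v\chi(x_v).$$
Under each of them, any $n-1$ coordinates are independent. No nontrivial d-separation in the chain involves all $n$ vertices, since the conditioned vertices between a closest pair from the two sides would be open colliders. These densities therefore satisfy every independence that the graph implies. Yet for $q$ as in Corollary 1, Lemma 4 shows that learning them takes at least $c(q/4)^n/\varepsilon^2$ samples. The saving in Corollary 1 depends on the existence of independent hidden causes.

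Large alphabets also arise from discretization. Fix a graph without directed edges, and let the $X_v$ take values in $[0,1]^d$, with a joint density of bounded Lipschitz constant. Dividing each cube into $q=O(\varepsilon^{-d})$ cells approximates the density within $\varepsilon$, and the cell labels follow a model on the same graph. Proposition 3 then gives $\tilde O(\varepsilon^{-Kd-4})$ samples, compared with $O(\varepsilon^{-nd-2})$ for the unrestricted histogram.

## IX. Summary and outlook

For the purpose of learning, arbitrary hidden confounders can be replaced by one short seed per observed variable. This determines the exponent of the alphabet size for every causal graph. On bow-free graphs of bounded degree with large alphabets, sparse signed weights give the full sample complexity up to logarithms. Simple districts have the usual $\varepsilon^{-2}$ cost, while all other districts cost $\varepsilon^{-4}$ and their contributions combine quadratically. For semi-Markovian graphs, polynomial sample complexity is equivalent to a polynomial bound on $q^K$.

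Several questions are not answered here. We do not show that (2) is tight for $q<n/\varepsilon^2$, and for graphs with bows we determine only the exponent of $q$. The upper bound of Proposition 6 uses pairwise confounders, and we do not know whether it extends to arbitrary ones. Finally, it would be useful to know on which graphs these sample sizes can be attained in polynomial time.
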